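\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\dat}{\boldsymbol{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\mon}{\mathrm{mon}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Exact conditions for objective Bayesian inference in the Dhillon model with truncation, censoring and covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

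\begin{abstract}
The Jeffreys posterior of the Dhillon (log-logistic) distribution is known to be proper for a complete sample with two distinct values. We give a necessary and sufficient condition for its propriety in Dhillon regression, where each unit has its own truncation window and its own scheme of left, right or interval censoring, and the prior is computed from the Fisher information of this experiment. The posterior is improper in exactly two situations, one described by linear inequalities and the other by a rank condition. By contrast, the complete-data prior gives an improper posterior for every left-truncated sample. We also determine exactly which posterior moments of the scale parameter exist, for complete samples and for the usual truncated and right-censored designs. Under delayed entry, its posterior mean is infinite at every sample size. Two sets of harvester failure times illustrate the results.
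\end{abstract}

\section{Introduction}

Field records of component lifetimes are seldom complete. Some units come under observation after a period of service, some are checked only at scheduled inspections, and many are still working when the study ends. A convenient model for such lifetimes is that of Dhillon \cite{dhillon}, with hazard rate
\[
h(t)=\frac{\beta\theta t^{\beta-1}}{1+\theta t^{\beta}},\qquad \beta,\theta>0 .
\]
It is a parametrization of the log-logistic law, and it allows both decreasing and unimodal hazards.

Ramos, Achire Quispe, de Oliveira and Achcar \cite{ramos} studied complete samples from this model. They showed that the Jeffreys prior is $1/(\beta\theta)$ and that the posterior is proper when $n\ge2$ and the observations are not all equal. They also showed that the $m$-th posterior moment of $\theta$ is finite if one observation is below $1$ and $m+1$ are above $1$. They left open the construction of objective priors that keep the posterior proper in more complex settings, among them censoring, truncation and covariates.

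Several earlier results bear on this question. Abbas and Tang \cite{abbas} obtained reference priors for the log-logistic law. Vallejos and Steel \cite{vallejos} and Rubio and Yu \cite{rubio} gave sufficient conditions for propriety in censored regression models that include logistic errors. Their priors do not depend on the censoring scheme, and the conditions in \cite{rubio} are imposed on the uncensored units or on those censored in bounded intervals. Jeffreys priors that do reflect censoring were studied by De Santis et al.\ \cite{desantis} and Tian et al.\ \cite{tian}, and Zhou et al.\ \cite{zhou} used Jeffreys priors for truncated data. Truncation is harder than censoring, since a truncated unit can contribute a factor that does not decay. Indeed, Kreer et al.\ \cite{kreer} showed that the left-truncated log-logistic likelihood has a Pareto limit and may have no maximum. We know of no earlier necessary and sufficient condition for the Jeffreys posterior under truncation and censoring.

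Our main result, Theorem~\ref{thm-main}, gives such a condition for every full-rank design matrix, every choice of truncation windows and inspection times, and every data set, including those with ties or without observed failures. The propriety result of \cite{ramos} is a special case. Theorem~\ref{thm-moments} treats posterior moments. For complete samples it replaces the sufficient condition of \cite{ramos} by an explicit threshold. Proposition~\ref{prop-flat} characterizes propriety under the complete-data prior and shows that this prior cannot be kept when all units are left truncated.

Two ideas are borrowed. Linear inequalities of the kind in our first condition govern the existence of maximum likelihood estimates for grouped data \cite{silvapulle}. Bounding a Jeffreys prior by the Cauchy--Binet formula goes back to work on generalized linear models \cite{ibrahim}, and Lemma~\ref{lem-volume} adapts Dowty's volume argument for logistic regression \cite{dowty}.

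Section~2 describes the model and the observation plans. Section~3 gives the likelihood and the Fisher information. Section~4 contains the results on propriety and moments, Section~5 applies them to harvester data, and Section~6 concludes. Technical proofs are in two appendices.

\section{Background and properties}

Let $T_1,\dots,T_n$ be independent, with $T_i\sim\mathrm{Dhillon}(\beta,\theta_i)$ and $\log\theta_i=\alpha_i=x_i^\top\gamma$. We assume that $x_1,\dots,x_n$ span $\R^p$. The \emph{one-sample model} has $p=1$, $x_i=1$ and $\gamma=\log\theta$. Write $\eta=(\gamma,\beta)$, $G(z)=1/(1+e^{-z})$ and $g=G'$. The log-lifetime $Y_i=\log T_i$ has distribution function $G(\alpha_i+\beta y)$, and we denote its law by $P_i$.

Each unit has a fixed \emph{observation plan} on the logarithmic time scale, consisting of:
\begin{enumerate}
\item a nonempty open interval $W_i\subseteq\R$, the \emph{window}, such that $Y_i$ is sampled conditionally on $Y_i\in W_i$;
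\item a finite, possibly empty, set $K_i\subset W_i$ of \emph{cut points}, which divides $W_i$ into open intervals called \emph{cells};
\item a label for each cell, either \emph{monitored} or \emph{blind}.
\end{enumerate}
If $Y_i=y_i$ falls in a monitored cell, the record is $D_i=\{y_i\}$ and is called \emph{exact}. Otherwise the record $D_i$ is the blind cell containing $Y_i$. The data are $\dat=(D_1,\dots,D_n)$.

Let $M_i$ be the union of the monitored cells and put $N_i=M_i\cup K_i$. We assume $N_i\neq\emptyset$, since otherwise the record is constant and the unit can be discarded. A complete sample has $W_i=M_i=\R$. Delayed entry with right censoring has $W_i=(l_i,\infty)$ and $M_i=(l_i,c_i)$. Periodic inspection has $M_i=\emptyset$. We call a unit \emph{persistent} if $W_i=\R$ or $M_i$ is unbounded. By Lemma~\ref{lem-info} below, these are the units that keep information about $\alpha_i$ as $\beta\to0$.

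Throughout, $c$ and $C$ are positive constants that may depend on the design and the data, but not on the parameters, and $f_1\asymp f_2$ means $cf_2\le f_1\le Cf_2$. We put $\ub=\min(1,\beta)$, and $\chi(E)=1$ if $E$ is bounded, $\chi(E)=0$ otherwise. The index $i$ is dropped when a single unit is considered.

For a finite union $E$ of intervals and points, define
\[
\rho_E(\alpha,\beta)=\inf_{y\in E}|\alpha+\beta y|=\beta\dist(-\alpha/\beta,E),\qquad \beta>0,
\]
with $\rho_\emptyset=\infty$. If $E$ is an interval with endpoints $a\le b$, then $\rho_E=\max\{0,\alpha+\beta a,-\alpha-\beta b\}$, where terms with an infinite endpoint are omitted. For a union we take the minimum over its parts. For $E\ne\emptyset$, these formulas extend $\rho_E$ to $\beta\ge0$ as a Lipschitz function that is positively homogeneous of degree one. We have $\rho_E\le|\alpha|+C\beta$, and also $\rho_E\ge|\alpha|-C\beta$ if $E$ is bounded. If $\Pi$ is the nearest-point projection onto $\overline W$, then
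\begin{equation}\label{eq-proj}
\rho_E-\rho_W=\beta\dist\bigl(\Pi(-\alpha/\beta),E\bigr)\qquad\text{for }E\subseteq W,\ \beta>0 .
\end{equation}

\begin{lemma}\label{lem-prob}
Let $E$ be an interval of positive length. Uniformly in $\alpha\in\R$ and $\beta>0$,
\[
P(E)\asymp\ub^{\chi(E)}e^{-\rho_E},\qquad
\frac{\partial}{\partial\beta}\log P(E)=\frac{\chi(E)}{\beta}+O(1).
\]
\end{lemma}

\begin{proof}
If $E$ has endpoints $a<b$, then
\[
P(E)=\bigl(1-e^{-\beta(b-a)}\bigr)\,G(\alpha+\beta b)\,\bigl(1-G(\alpha+\beta a)\bigr),
\]
where a factor with an infinite endpoint equals $1$. The first claim follows from $G(z)\asymp e^{\min(z,0)}$. The last two factors have bounded logarithmic derivatives in $\beta$. For bounded $E$, the logarithmic derivative of the first factor is $(b-a)/(e^{\beta(b-a)}-1)$. This is $1/\beta+O(1)$, because $0\le 1/x-1/(e^x-1)\le1/2$ for $x>0$.
\end{proof}

Let $H=\R^p\times[0,\infty)$ and $H^*=H\setminus\{0\}$.

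\begin{lemma}\label{lem-ray}
Let $\Psi:H\to\R$ be Lipschitz and positively homogeneous of degree one. If $\Psi>0$ on $H^*$, then $\Psi(\eta)\ge c|\eta|$. Otherwise,
\[
\int_{\{\beta\ge1\}}\beta^{-1}e^{-\Psi(\eta)}\,d\eta=\infty .
\]
\end{lemma}

\begin{proof}
The first claim follows by compactness. Now let $\Psi(\eta_0)\le0$ with $|\eta_0|=1$. The open unit balls centred at $2j\eta_0+(0,2)$, $j\ge1$, are disjoint. On the $j$-th ball we have $\Psi\le C$ and $1\le\beta\le2j+3$, so this ball contributes at least $c/j$.
\end{proof}

\section{Likelihood function and Fisher information}

Up to a constant, the likelihood is $L=\prod_iL_i$, where
\[
L_i=\frac{\beta\,g(\alpha_i+\beta y_i)}{P_i(W_i)}\quad\text{if }D_i=\{y_i\},
\qquad
L_i=\frac{P_i(D_i)}{P_i(W_i)}\quad\text{otherwise.}
\]
Let $k$ be the number of exact records, and let $k_0$ be the number of units for which $D_i$ is bounded and $W_i$ is unbounded. Functions $\rho$ attached to unit $i$ are always evaluated at $(x_i^\top\gamma,\beta)$. From Lemma~\ref{lem-prob} and $g(z)\asymp e^{-|z|}$ we obtain
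\begin{equation}\label{eq-lik}
L(\eta)\asymp
\begin{cases}
\beta^{k}e^{-\Lambda(\eta)},&\beta\ge1,\\
\beta^{k_0}e^{-\Lambda(\eta)},&\beta\le1,
\end{cases}
\qquad
\Lambda=\sum_{i=1}^n(\rho_{D_i}-\rho_{W_i}).
\end{equation}

Consider one unit. Put $Z=\alpha+\beta Y$, $\psi=1-2G$, and $q_E=P(E)/P(W)$ for each cell $E$. The complete-data score for $(\alpha,\beta)$ is $V=\bigl(\psi(Z),\,1/\beta+Y\psi(Z)\bigr)^\top$. When $Y\in E$, the score of the record is $\nabla\log q_E$ if $E$ is blind, and $\nabla\log q_E+V-\mathbb{E}(V\mid Y\in E)$ if $E$ is monitored. The information matrix of the unit is therefore
\begin{equation}\label{eq-split}
J=J^{\cell}+J^{\mon},\qquad
J^{\cell}=\sum_{E}\frac{\nabla q_E\nabla q_E^\top}{q_E},\qquad
J^{\mon}=\sum_{E\text{ monitored}}q_E\Cov(V\mid Y\in E).
\end{equation}
Its first diagonal entry has a closed form for every plan.

\begin{proposition}\label{prop-alpha}
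We have
\[
J_{\alpha\alpha}=\frac{P(W)^2}{3}\Bigl(1-\sum_{E\text{ blind}}q_E^3\Bigr).
\]
\end{proposition}

\begin{proof}
The score for $\alpha$ is $\mathbb{E}(\psi(Z)\mid D)-\mathbb{E}(\psi(Z)\mid Y\in W)$. Given that $Y$ lies in an interval $E$, the variable $\psi(Z)$ is uniform on an interval of length $2P(E)$, so its variance is $P(E)^2/3$. The law of total variance gives $J_{\alpha\alpha}=P(W)^2/3-\sum_{E\text{ blind}}q_EP(E)^2/3$.
\end{proof}

Let $s=\min_{h\in\R}(h,1)J(h,1)^\top$, the information about $\beta$ when $\alpha$ is unknown, and put
\[
\omega=\ind\{M\text{ unbounded}\}\,\frac{(1+|\alpha|+\beta)^2}{\beta^2}.
\]

\begin{lemma}\label{lem-info}
The following hold for every plan.
\begin{enumerate}
\item[(a)] $J_{\alpha\alpha}\le Ce^{-\rho_W-\rho_N}$ for all $\beta>0$, and $J_{\alpha\alpha}\ge ce^{-\rho_W-\rho_N}$ for $\beta\ge1$.
\item[(b)] Let $\beta\le1$. If the unit is not persistent, then $J_{\alpha\alpha}\le C\beta e^{-\rho_W-\rho_N}$. If it is persistent, then $J_{\alpha\alpha}\ge c$ for $\alpha$ in any fixed bounded set.
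\item[(c)] $\tr J^{\mon}\le C(1+\omega)e^{-(\rho_M-\rho_W)}$ and $J_{\beta\beta}\le C(\ub^{-1}+\omega)e^{-(\rho_N-\rho_W)}$.
\item[(d)] If $E$ is a monitored cell, and either $\beta\ge1$ or $E$ is unbounded, then $s\ge c\,q_E/\beta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app-A}.
\end{proof}

The information matrix $I(\eta)$ of the whole experiment is the quadratic form
\[
(h,b)\mapsto\sum_{i=1}^n(x_i^\top h,b)\,J_i\,(x_i^\top h,b)^\top,\qquad h\in\R^p,\ b\in\R .
\]
By \eqref{eq-split}, it splits as $I=I^{\cell}+I^{\mon}$. Let $\mathcal B$ be the family of index sets $S$ such that $(x_i)_{i\in S}$ is a basis of $\R^p$, and let $X_S$ be the matrix with these rows. The Cauchy--Binet formula gives
\begin{equation}\label{eq-cb}
\det I_{\gamma\gamma}=\sum_{S\in\mathcal B}(\det X_S)^2\prod_{i\in S}J_{i,\alpha\alpha}>0 .
\end{equation}
The Schur complement $\det I/\det I_{\gamma\gamma}$ is the minimum over $h$ of the quadratic form at $(h,1)$. Minimizing each term separately gives a lower bound, and taking $h=0$ gives an upper bound:
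\begin{equation}\label{eq-schur}
\det I_{\gamma\gamma}\sum_{i=1}^n s_i\;\le\;\det I\;\le\;\det I_{\gamma\gamma}\sum_{i=1}^nJ_{i,\beta\beta}.
\end{equation}

When two blind cells are adjacent, the upper bound in \eqref{eq-schur} is too crude to decide propriety. The next lemma supplies what is missing.

\begin{lemma}\label{lem-volume}
For every design, $\int_{\R^p\times(0,\infty)}\sqrt{\det I^{\cell}(\eta)}\,d\eta<\infty$.
\end{lemma}

\begin{proof}
We use Khovanskii's theorem \cite[Chapter~1]{khovanskii}. It concerns a system of $d$ equations in $\eta\in\R^d$, each polynomial in $\eta$ and in $\nu$ exponentials of real linear forms in $\eta$. The number of real solutions with nonsingular Jacobian is bounded by a constant depending only on $d$, $\nu$ and the degrees.

Let $d=p+1$, and let $\varphi(\eta)$ be the vector of all $\sqrt{q_{i,E}(\eta)}$, indexed by units and cells. Then $I^{\cell}=4\,(\mathrm D\varphi)^\top\mathrm D\varphi$. By the Cauchy--Binet formula,
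\[
\sqrt{\det I^{\cell}}\le2^d\sum_{F}|\det \mathrm D\varphi_F|,
\]
where $\varphi_F=(\sqrt{q_1},\dots,\sqrt{q_d})$ runs over the subvectors of length $d$. By the area formula,
\[
\int|\det \mathrm D\varphi_F|\,d\eta=\int_{[0,1]^d}\#\{\eta:\varphi_F(\eta)=v,\ \det \mathrm D\varphi_F(\eta)\ne0\}\,dv .
\]
Each $q_j$ is a ratio $A_j/B_j$ of polynomials in the exponentials $\exp(x_i^\top\gamma+\beta a)$, where $a$ runs over the finite cell endpoints, and $B_j\ne0$ for $\beta>0$. A point counted above solves $A_j-v_j^2B_j=0$ for $1\le j\le d$. At this point the gradient of the $j$-th equation is $2B_j\sqrt{q_j}\,\nabla\sqrt{q_j}$, so the solution is nonsingular. The count is therefore bounded uniformly in $v$, and the integral is finite.
\end{proof}

\section{Bayesian Inference}

We work with densities in $\eta=(\gamma,\beta)$. The Jeffreys prior of the experiment, the posterior kernel and its normalizing constant are
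\begin{equation}\label{eq-post}
\pi_J(\eta)=\sqrt{\det I(\eta)},\qquad
p_J(\eta)=L(\eta)\,\pi_J(\eta),\qquad
d(\dat)=\int_0^\infty\!\!\int_{\R^p}p_J(\eta)\,d\gamma\,d\beta .
\end{equation}
We exclude designs in which $\pi_J$ vanishes almost everywhere, since Jeffreys' rule then defines no prior. Thus $d(\dat)>0$, and the posterior is proper exactly when $d(\dat)<\infty$. For a complete sample in the one-sample model, $\pi_J\,d\eta$ is proportional to $d\beta\,d\theta/(\beta\theta)$ \cite{ramos}, so \eqref{eq-post} is the posterior studied there.

\subsection{Jeffreys prior}

Let $\widehat D_i$ be the closed interval obtained from $\overline{D}_i$ by moving each endpoint shared with $W_i$ to infinity. For example, $\widehat D_i=\{y_i\}$ for an exact record, and $\widehat D_i=[c_i,\infty)$ for a unit right censored at $c_i$.

\begin{theorem}\label{thm-main}
The posterior \eqref{eq-post} is proper if and only if neither of the following conditions holds.
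\begin{enumerate}
\item[(A)] There is $u\in\R^p$ such that $x_i^\top u\in\widehat D_i$ for every $i$, and $x_j^\top u\in\overline M_j$ for some $j$.
\item[(B)] All three of these statements are true:
\begin{enumerate}
\item[(B1)] every unit with an unbounded window has an unbounded record;
\item[(B2)] some $M_j$ is unbounded;
\item[(B3)] the covariate vectors of the persistent units span $\R^p$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Condition (A) says that a regression without noise explains all the records and places some failure in, or on the edge of, a monitored period. It can be checked by finitely many linear programs, and it causes divergence as $\beta\to\infty$. Condition (B) causes divergence as $\beta\to0$. In particular, the integral over $\gamma$ never causes a failure of its own.

For the proof, define on $H$ the nonnegative functions
\[
\Gamma=\min_{S\in\mathcal B}\sum_{i\in S}(\rho_{W_i}+\rho_{N_i}),\qquad
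\Delta=\min_j(\rho_{M_j}-\rho_{W_j}),\qquad
\Delta_0=\min_j(\rho_{N_j}-\rho_{W_j}),
\]
and
\begin{equation}\label{eq-phi}
\Phi=\Lambda+\tfrac12\Gamma+\tfrac12\Delta,\qquad
\Phi_0=\Lambda+\tfrac12\Gamma+\tfrac12\Delta_0 .
\end{equation}
They are Lipschitz and positively homogeneous, except that $\Delta=\Phi=\infty$ when no cell is monitored.

\begin{lemma}\label{lem-envelope}
The posterior kernel and the function $\Phi_0$ satisfy the following bounds.
\begin{enumerate}
\item[(a)] For $\beta\ge1$, we have $c\beta^{k-1}e^{-\Phi}\le p_J\le C\beta^k(1+|\gamma|)e^{-\Phi_0}$.
\item[(b)] If (B) fails, then $p_J\le C\beta^{-1/2}(1+|\gamma|)e^{-\Phi_0}$ for $\beta\le1$.
\item[(c)] There is $\varepsilon>0$ such that $\Phi_0(\eta)\ge c|\eta|$ whenever $0\le\beta\le\varepsilon|\gamma|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\beta\ge1$. By \eqref{eq-cb} and Lemma~\ref{lem-info}(a), $\det I_{\gamma\gamma}\asymp e^{-\Gamma}$. By Lemma~\ref{lem-info}(d) and Lemma~\ref{lem-prob}, $\sum_is_i\ge c\beta^{-2}e^{-\Delta}$. By Lemma~\ref{lem-info}(c), $\sum_iJ_{i,\beta\beta}\le C(1+|\gamma|)^2e^{-\Delta_0}$. Now combine \eqref{eq-schur} with \eqref{eq-lik}.

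(b) For $\beta\le1$, the same upper bounds give
\[
L\le Ce^{-\Lambda},\qquad
\det I_{\gamma\gamma}\le Ce^{-\Gamma},\qquad
\sum_iJ_{i,\beta\beta}\le C\beta^{-2}(1+|\gamma|)^2e^{-\Delta_0}.
\]
If (B1) fails, then $k_0\ge1$, and the first bound gains a factor $\beta$. If (B2) fails, then $\omega=0$ for all units, and the third bound gains a factor $\beta$. If (B3) fails, then every $S\in\mathcal B$ contains a unit that is not persistent, and the second bound gains a factor $\beta$ by Lemma~\ref{lem-info}(b). In each case the claim follows from \eqref{eq-schur}.

(c) Let $\beta=0$ and $\alpha_i>0$. Then $\rho_E=\alpha_i$ for every nonempty $E$ that is bounded below. At least one of $D_i$ and $N_i$ is bounded below, because if $D_i$ is not, then it is the lowest cell and is blind. The case $\alpha_i<0$ is symmetric. Hence, at $\beta=0$,
\[
(\rho_{D_i}-\rho_{W_i})+\tfrac12(\rho_{W_i}+\rho_{N_i})\ge\tfrac12(\rho_{D_i}+\rho_{N_i})\ge\tfrac12|\alpha_i| .
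\]
It follows that $\Phi_0(\gamma,0)\ge\frac12\min_{S\in\mathcal B}\sum_{i\in S}|x_i^\top\gamma|>0$ for $\gamma\ne0$. Continuity, homogeneity and compactness of the unit sphere give the claim.
\end{proof}

\begin{lemma}\label{lem-vertex}
A vector $u$ satisfies (A) if and only if $\Lambda(-u,1)=\Delta(-u,1)=0$. If (A) holds, there is also a vector $u^*$ with $\Phi(-u^*,1)=0$.
\end{lemma}

\begin{proof}
By \eqref{eq-proj}, $\Lambda(-u,1)=0$ means that $\Pi_i(x_i^\top u)\in\overline D_i$ for all $i$, which is equivalent to $x_i^\top u\in\widehat D_i$ for all $i$. Suppose that this holds. Then $\Delta(-u,1)=0$ means that $\Pi_j(x_j^\top u)\in\overline D_j\cap\overline M_j$ for some $j$. A point of this intersection is either $y_j$ or a cut point. It lies in the open interval $W_j$, so it must equal $x_j^\top u$. Conversely, $x_j^\top u\in\overline M_j$ gives $\Delta(-u,1)=0$. This proves the first claim.

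Now let $u$ and $j$ be as in (A), and consider the nonempty polyhedron
\[
U=\{v\in\R^p:\ x_i^\top v\in\widehat D_i\text{ for all }i,\ \ x_j^\top v=x_j^\top u\}.
\]
Since $N_i\ne\emptyset$, no $\widehat D_i$ is the whole line. As the $x_i$ span $\R^p$, the set $U$ contains no line, and so it has a vertex $u^*$. At $u^*$ there are $p$ linearly independent active constraints. Each of them sets $x_i^\top u^*$ equal to an exact record, a cut point or a point of $\overline M_i$. Hence there is $S\in\mathcal B$ with $x_i^\top u^*\in\overline N_i\subseteq\overline W_i$ for all $i\in S$, and $\Gamma(-u^*,1)=0$. Since $u^*$ satisfies (A), we conclude that $\Phi(-u^*,1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
If (A) holds, then Lemmas~\ref{lem-vertex}, \ref{lem-envelope}(a) and \ref{lem-ray} give $d(\dat)=\infty$.

Suppose that (B) holds, and let $|\gamma|\le1$ and $\beta\le1$. By (B1) we have $k_0=0$, so $L\ge c$. By (B3), \eqref{eq-cb} and Lemma~\ref{lem-info}(b), we have $\det I_{\gamma\gamma}\ge c$. By (B2), some unit $j$ has an unbounded monitored cell $E$. Lemma~\ref{lem-prob} gives $q_{j,E}\ge c$, so $s_j\ge c/\beta^2$ by Lemma~\ref{lem-info}(d). Thus \eqref{eq-schur} yields $p_J\ge c/\beta$ on this region, and $d(\dat)=\infty$.

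Now suppose that both conditions fail. With $\varepsilon$ as in Lemma~\ref{lem-envelope}(c), put
\[
\Omega=\{\eta:\ \beta\ge1,\ \varepsilon|\gamma|\le\beta\}.
\]
Apart from a bounded set, the complement of $\Omega$ lies in the cone $\beta\le\varepsilon|\gamma|$. Hence $\Phi_0\ge c|\eta|-C$ outside $\Omega$, and $p_J$ is integrable there by Lemma~\ref{lem-envelope}(a) and (b).

It remains to integrate over $\Omega$. If no cell is monitored, then $L\le1$ and $I=I^{\cell}$, and Lemma~\ref{lem-volume} finishes the proof. So assume that some cell is monitored. Since (A) fails, Lemma~\ref{lem-vertex} shows that $\Lambda+\Delta/2$ is positive on the compact set $\{(\gamma,1):\varepsilon|\gamma|\le1\}$. By homogeneity, there is $\delta>0$ such that
\begin{equation}\label{eq-gap}
\Lambda+\tfrac12\Delta\ge\delta\beta\qquad\text{on }\Omega .
\end{equation}

We claim that $L$ is bounded on $\Omega$. If $k=0$, then $L\le1$. If $k\ge1$, then $D_j\subset M_j$ for some $j$, so $\Delta\le\Lambda$. In that case \eqref{eq-gap} gives $\Lambda\ge2\delta\beta/3$, and the claim follows from \eqref{eq-lik}.

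On $\Omega$ we have $|\alpha_i|\le C\beta$, so $\omega\le C$ for all units. By Lemma~\ref{lem-info}(a) and (c), the matrices $0\preceq I^{\cell}\preceq I$ are bounded on $\Omega$, and $\|I^{\mon}\|\le Ce^{-\Delta}$. The determinant is Lipschitz on bounded sets, so $\det I\le\det I^{\cell}+Ce^{-\Delta}$. Using \eqref{eq-lik} and \eqref{eq-gap}, we obtain
\[
p_J\le L\sqrt{\det I^{\cell}}+CLe^{-\Delta/2}\le C\sqrt{\det I^{\cell}}+C\beta^ke^{-\delta\beta}\qquad\text{on }\Omega .
\]
The first term is integrable by Lemma~\ref{lem-volume}. The integral of the second over $\Omega$ is at most $C\int_1^\infty\beta^{k+p}e^{-\delta\beta}\,d\beta$. Hence $d(\dat)<\infty$.
\end{proof}

The criterion takes a simple form in the most common designs.

\begin{corollary}\label{cor-ltrc}
Let $W_i=(l_i,\infty)$ and $M_i=(l_i,c_i)$, with $-\infty\le l_i<c_i\le\infty$ and no cut point other than $c_i$.
\begin{enumerate}
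\item[(a)] If at least one failure is observed, the Jeffreys posterior is proper if and only if no $u\in\R^p$ satisfies $x_i^\top u=y_i$ for all failed units and $x_i^\top u\ge c_i$ for all censored units.
\item[(b)] In the one-sample model, it is proper if and only if some failure occurs strictly before the largest recorded failure or censoring time.
\end{enumerate}
Moreover, for exact observations in the one-sample model with any common window $W_i=M_i=W$, the Jeffreys posterior is proper if and only if the observations are not all equal.
\end{corollary}

\begin{proof}
An observed failure violates (B1) and makes the second requirement of (A) automatic. This gives (a). In the one-sample model with a failure, the system in (a) is solvable exactly when every failure time equals the largest recorded time. With no failures, (A) holds for $u=\max_ic_i$. This gives (b). In the last statement, (B1) fails if $W$ is unbounded, (B2) fails if $W$ is bounded, and (A) says that all $y_i$ coincide.
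\end{proof}

Taking $W=\R$ recovers the propriety result of \cite{ramos}, together with its converse. Part (a) requires no rank condition on the failed units. For instance, in a comparison of several groups, two distinct failure times in one group suffice even if all other units are censored.

\begin{remark}
Condition (B) cannot be dropped, even when there are many failures. In the one-sample model, take exact observations, not all equal, from a bounded window. The posterior is proper. Now add one untruncated unit that is monitored up to a fixed time and survives beyond it. Then (B) holds, and the Jeffreys posterior of the enlarged experiment is improper.

The second requirement of (A) is also needed. Take a single untruncated unit with cut points $0,1,2$, of whose cells only $(0,1)$ is monitored. The record $(2,\infty)$ gives a proper posterior, whereas the record $(1,2)$ does not.
\end{remark}

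\subsection{Posterior moments}

Products of powers of the $\theta_i$ have the form $e^{w^\top\eta}$. Their posterior expectations are governed by the piecewise linear functions in \eqref{eq-phi}.

\begin{theorem}\label{thm-moments}
Suppose that the posterior \eqref{eq-post} is proper, and let $w\in\R^{p+1}$ and $r\ge0$.
\begin{enumerate}
\item[(a)] If $w^\top\eta<\Phi_0(\eta)$ for all $\eta\in H^*$, then $\mathbb{E}(\beta^re^{w^\top\eta}\mid\dat)<\infty$.
\item[(b)] If $w^\top\eta\ge\Phi(\eta)$ for some $\eta\in H^*$, then $\mathbb{E}(\beta^re^{w^\top\eta}\mid\dat)=\infty$.
\item[(c)] If no plan has two adjacent blind cells, then $\Phi=\Phi_0$, and the condition in (a) is necessary and sufficient.
\end{enumerate}
\end{theorem}

Part (c) covers any truncation combined with left and right censoring outside a monitored period. The theorem and the next two corollaries are proved in Appendix~\ref{app-B}.

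\begin{corollary}\label{cor-complete}
Let $t_1,\dots,t_n$ be a complete $\mathrm{Dhillon}(\beta,\theta)$ sample, not all equal, and use the prior $1/(\beta\theta)$. With $\min\emptyset=\infty$, put
\[
\kappa_+=\min\Bigl\{n,\ \min_{j:\,t_j<1}\sum_{i=1}^n\Bigl|1-\frac{\log t_i}{\log t_j}\Bigr|\Bigr\},\qquad
\kappa_-=\min\Bigl\{n,\ \min_{j:\,t_j>1}\sum_{i=1}^n\Bigl|1-\frac{\log t_i}{\log t_j}\Bigr|\Bigr\}.
\]
For every $r\ge0$ and real $m$,
\[
\mathbb{E}(\beta^r\theta^m\mid\boldsymbol t)<\infty\quad\Longleftrightarrow\quad-\kappa_-<m<\kappa_+ .
\]
\end{corollary}

Each observation $t_i\ge1$ contributes at least $1$ to every sum in $\kappa_+$. Hence $m+1$ observations above $1$ give $\kappa_+>m$, and the further assumption in \cite[Appendix~B]{ramos} of an observation below $1$ is superfluous. Observations above $1$ are not necessary either. The sample $(e^{-1},e^{-2},e^{-4})$ has $\kappa_+=5/4$, so $\theta$ has a finite posterior mean and an infinite posterior variance.

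\begin{corollary}\label{cor-entry}
In the one-sample model with the plans of Corollary~\ref{cor-ltrc}, suppose that all $l_i$ are finite and that the Jeffreys posterior is proper. Then $\mathbb{E}(\theta^m\mid\dat)=\infty$ for all $m\ge1$. If all $l_i\ge0$, this moment is finite for $0\le m<1$.
\end{corollary}

\subsection{The complete-data prior}

A simpler approach is to ignore the plans and keep the prior $1/(\beta\theta)$. Its regression version is $\pi(\gamma,\beta)=1/\beta$.

\begin{proposition}\label{prop-flat}
The posterior under $\pi(\gamma,\beta)=1/\beta$ is proper if and only if $k_0\ge1$ and $\Lambda>0$ on $H^*$. In particular, if the model has an intercept and every unit is left truncated, this posterior is improper for all $n$ and all data.
\end{proposition}

\begin{proof}
We use \eqref{eq-lik}. If $k_0=0$, the integral over $|\gamma|\le1$, $\beta\le1$ diverges. If $\Lambda$ vanishes somewhere on $H^*$, the integral over $\beta\ge1$ diverges by Lemma~\ref{lem-ray}. Otherwise $L/\beta\le C(1+\beta)^ke^{-c|\eta|}$, which is integrable.

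For the last claim, choose $\gamma_0$ with $x_i^\top\gamma_0=1$ for all $i$. Every $W_i$ and $D_i$ is bounded below, so $\rho_{D_i}=\rho_{W_i}=1$ at $(\gamma_0,0)$. Thus $\Lambda(\gamma_0,0)=0$.
\end{proof}

\section{Application to Harvester Components}

Ramos et al.\ \cite{ramos} report posterior means and standard deviations of $\theta$ for the diesel engine and the line divider of a sugarcane harvester. The smallest failure time in both samples is $1$, so their moment condition, which requires a value below $1$, applies to neither. Corollary~\ref{cor-complete} gives $\kappa_+=n$ for both. A positive moment of $\theta$ is therefore finite exactly when its order is less than $n$. Each sample has more than $60$ values, so the reported summaries of $\theta$ estimate finite quantities.

This conclusion depends on how the data were collected. Suppose, for illustration, that times below a known threshold $t_0\in(0,1)$ had been left out of the records. By Proposition~\ref{prop-flat}, the prior $1/(\beta\theta)$ would then give an improper posterior, however small $t_0$ is. The Jeffreys prior of the truncated experiment would give a proper posterior, by Corollary~\ref{cor-ltrc}. The posterior mean of $\theta$ would be infinite by Corollary~\ref{cor-entry}, so posterior quantiles should be reported in its place.

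\section{Conclusions}

Theorem~\ref{thm-main} decides the propriety of the Jeffreys posterior in Dhillon regression for every finite plan of truncation and censoring and for every data set. It answers the question raised in \cite{ramos} for censoring, truncation and covariates. Computing the prior from the actual plans is essential, since the complete-data prior fails when all units are left truncated.

The moment criterion is exact for complete samples and, more generally, whenever no two blind cells are adjacent. For other plans we have a sufficient condition and a necessary condition, which need not agree. We have also treated the plans as fixed. Priors obtained by averaging the information over a random censoring law, as well as models with long-term survivors or competing risks, remain to be studied.

\begin{thebibliography}{99}

\bibitem{abbas} K. Abbas and Y. Tang, Objective Bayesian analysis for log-logistic distribution, \emph{Comm. Statist. Simulation Comput.} 45 (2016), 2782--2791.

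\bibitem{desantis} F. De Santis, J. Mortera and A. Nardi, Jeffreys priors for survival models with censored data, \emph{J. Statist. Plann. Inference} 99 (2001), 193--209.

\bibitem{dhillon} B. S. Dhillon, Statistical functions to represent various types of hazard rates, \emph{Microelectron. Reliab.} 20 (1980), 581--584.

\bibitem{dowty} J. G. Dowty, Volumes of logistic regression models with applications to model selection, arXiv:1408.0881 (2014).

\bibitem{ibrahim} J. G. Ibrahim and P. W. Laud, On Bayesian analysis of generalized linear models using Jeffreys's prior, \emph{J. Amer. Statist. Assoc.} 86 (1991), 981--986.

\bibitem{khovanskii} A. G. Khovanskii, \emph{Fewnomials}, Translations of Mathematical Monographs 88, American Mathematical Society, 1991.

\bibitem{kreer} M. Kreer, A. K{\i}z{\i}lers\"u, J. Guscott, L. C. Schmitz and A. W. Thomas, Maximum likelihood estimation for left-truncated log-logistic distributions with a given truncation point, arXiv:2210.15155 (2022).

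\bibitem{ramos} P. L. Ramos, E. Achire Quispe, R. P. de Oliveira and J. A. Achcar, Objective Bayesian inference for the Dhillon distribution, arXiv:2509.06344 (2025).

\bibitem{rubio} F. J. Rubio and K. Yu, Flexible objective Bayesian linear regression with applications in survival analysis, \emph{J. Appl. Stat.} 44 (2017), 798--810; arXiv:1605.01889.

\bibitem{silvapulle} M. J. Silvapulle and J. Burridge, Existence of maximum likelihood estimates in regression models for grouped and ungrouped data, \emph{J. R. Stat. Soc. Ser. B} 48 (1986), 100--106.

\bibitem{tian} Q. Tian, C. Lewis-Beck, J. B. Niemi and W. Q. Meeker, Specifying prior distributions in reliability applications, arXiv:2204.06099 (2022).

\bibitem{vallejos} C. A. Vallejos and M. F. J. Steel, Objective Bayesian survival analysis using shape mixtures of log-normal distributions, \emph{J. Amer. Statist. Assoc.} 110 (2015), 697--710.

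\bibitem{zhou} X. Zhou, R. Giacometti, F. J. Fabozzi and A. H. Tucker, Bayesian estimation of truncated data with applications to operational risk measurement, \emph{Quant. Finance} 14 (2014), 863--888.

\end{thebibliography}

\appendix

\section{Derivation of the Bounds on the Fisher Information}\label{app-A}

We prove Lemma~\ref{lem-info}, starting with two observations.

First, let $Q$ be the minimum of $P(W\setminus E)$ as $E$ runs over the blind cells and the empty set. Let $q$ be the largest $q_E$ over the blind cells, or $0$ if there are none. Then $Q=P(W)(1-q)$ and
\[
1-q\le1-\sum_{E\text{ blind}}q_E^3\le1-q^3\le3(1-q).
\]
Proposition~\ref{prop-alpha} therefore gives
\begin{equation}\label{eq-Q}
\tfrac13P(W)\,Q\le J_{\alpha\alpha}\le P(W)\,Q .
\end{equation}

Second, let $E^*$ be a cell whose closure contains $\Pi(-\alpha/\beta)$. For any other cell $E$, the point of $\overline E$ nearest to $-\alpha/\beta$ is the endpoint facing $E^*$, which is a cut point. Hence
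\begin{equation}\label{eq-star}
\rho_{E^*}=\rho_W,\qquad \rho_E\ge\rho_N\quad\text{for every cell }E\ne E^* .
\end{equation}

\begin{proof}[Proof of (a)]
If $E^*$ is monitored, then $\rho_N=\rho_W$, and $Q\le P(W)\le Ce^{-\rho_N}$. If $E^*$ is blind, then $Q\le P(W\setminus E^*)\le Ce^{-\rho_N}$ by \eqref{eq-star} and Lemma~\ref{lem-prob}. With \eqref{eq-Q}, this proves the upper bound.

If $E$ is a blind cell or the empty set, the closures of the cells other than $E$ cover $N$. So one of these cells, say $E'$, has $\rho_{E'}\le\rho_N$. For $\beta\ge1$, Lemma~\ref{lem-prob} gives $P(W\setminus E)\ge P(E')\ge ce^{-\rho_N}$ and $P(W)\ge ce^{-\rho_W}$. The lower bound follows from \eqref{eq-Q}.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\beta\le1$. A unit that is not persistent has at most one unbounded cell, and that cell is blind. Let $E$ be this cell, or the empty set if there is none. Then $W\setminus E$ is a bounded interval, so
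\[
Q\le P(W\setminus E)\le C\beta e^{-|\alpha|}\le C\beta e^{-\rho_N},
\]
and \eqref{eq-Q} gives the first claim.

A persistent unit has either an unbounded monitored cell or two unbounded cells. So $W\setminus E$ contains an unbounded cell whenever $E$ is blind or empty. For bounded $\alpha$, Lemma~\ref{lem-prob} gives $P(W)\ge Q\ge c$, and \eqref{eq-Q} gives the second claim.
\end{proof}

\begin{proof}[Proof of (c)]
By Lemma~\ref{lem-prob}, every cell satisfies
\[
q_E\asymp\ub^{\chi(E)-\chi(W)}e^{-(\rho_E-\rho_W)},\qquad
\partial_\beta\log q_E=\frac{\chi(E)-\chi(W)}{\beta}+O(1),
\]
where $\chi(E)-\chi(W)\in\{0,1\}$. Consequently,
\begin{equation}\label{eq-q}
c\,\ub\,e^{-(\rho_E-\rho_W)}\le q_E\le Ce^{-(\rho_E-\rho_W)},\qquad
|\partial_\beta q_E|\le Ce^{-(\rho_E-\rho_W)} .
\end{equation}
For $E\ne E^*$, \eqref{eq-star} and \eqref{eq-q} give $(\partial_\beta q_E)^2/q_E\le C\ub^{-1}e^{-(\rho_N-\rho_W)}$. The same bound holds for $E^*$, because $q_{E^*}\ge c\ub$ and
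\[
|\partial_\beta q_{E^*}|=\Bigl|\sum_{E\ne E^*}\partial_\beta q_E\Bigr|\le Ce^{-(\rho_N-\rho_W)} .
\]
Thus $J^{\cell}_{\beta\beta}\le C\ub^{-1}e^{-(\rho_N-\rho_W)}$.

Now let $E$ be monitored. Since $|\psi|\le1$, we have $\tr\Cov(V\mid Y\in E)\le1+\mathbb{E}(Y^2\mid Y\in E)$. This is at most $C$ if $E$ is bounded. If $E$ is unbounded, the conditional density of $Z$ is supported in $\{|z|\ge\rho_E\}$ and is at most $Ce^{-(|z|-\rho_E)}$. Hence
\[
\mathbb{E}(Z^2\mid Y\in E)\le C(1+\rho_E)^2\le C(1+|\alpha|+\beta)^2 .
\]
Since $Y=(Z-\alpha)/\beta$, we get $\mathbb{E}(Y^2\mid Y\in E)\le C\omega$. With \eqref{eq-q}, this proves the bound on $\tr J^{\mon}$. Adding the two parts and using $\rho_M\ge\rho_N$ gives the bound on $J_{\beta\beta}$.
\end{proof}

\begin{proof}[Proof of (d)]
Let $\tau$ be the smaller of $1$ and the length of $E$. Under either assumption, the interval $\alpha+\beta\overline E$ has length at least $\tau$. Choose in it a subinterval $[z_0,z_0+\tau]$ containing its point nearest to $0$. On this subinterval $g(z)\ge ce^{-\rho_E}$, while $P(E)\le Ce^{-\rho_E}$. So the density of $Z$ given $Y\in E$ is at least $c$ there.

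For $h\in\R$ we have $(h,1)V=\beta^{-1}\{1+(Z-a)\psi(Z)\}$, with $a=\alpha-\beta h$. By \eqref{eq-split},
\begin{equation}\label{eq-s}
s\ge\frac{c\,q_E}{\beta^2}\inf_{a,b\in\R}\int_{z_0}^{z_0+\tau}\bigl\{(z-a)\psi(z)-b\bigr\}^2dz .
\end{equation}
Put $z=z_0+v$ with $0\le v\le\tau$. Since $\psi(z)=(1-e^z)/(1+e^z)$,
\[
\frac{1+e^z}{1+e^{z_0}}\bigl\{(z-a)\psi(z)-b\bigr\}
=\bigl(1-G(z_0)\bigr)v-G(z_0)\,ve^v+b_1+b_2e^v
\]
for some $b_1,b_2$ that do not depend on $v$. The ratio on the left is at most $e$. The functions $v,\ ve^v,\ 1,\ e^v$ are linearly independent in $L^2(0,\tau)$, so the smallest eigenvalue $\lambda$ of their Gram matrix is positive. The integral in \eqref{eq-s} is therefore at least
\[
e^{-2}\lambda\bigl\{(1-G(z_0))^2+G(z_0)^2\bigr\}\ge\tfrac12e^{-2}\lambda ,
\]
uniformly in $z_0$, $a$ and $b$.
\end{proof}

\section{Proofs for the Posterior Moments}\label{app-B}

\begin{proof}[Proof of Theorem~\ref{thm-moments}]
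(a) By Theorem~\ref{thm-main}, condition (B) fails. By Lemma~\ref{lem-ray}, $\Phi_0(\eta)-w^\top\eta\ge c|\eta|$. Lemma~\ref{lem-envelope}(a) and (b) then give
\[
\beta^re^{w^\top\eta}p_J(\eta)\le C\beta^r\bigl(\beta^{-1/2}+\beta^k\bigr)(1+|\gamma|)\,e^{-c|\eta|},
\]
which is integrable.

(b) For $\beta\ge1$, Lemma~\ref{lem-envelope}(a) gives $\beta^re^{w^\top\eta}p_J\ge c\beta^{-1}e^{-(\Phi-w^\top\eta)}$. Apply Lemma~\ref{lem-ray} to $\Psi=\Phi-w^\top\eta$.

(c) Every cut point is an endpoint of a monitored cell, so $M_i\subseteq N_i\subseteq\overline M_i$. Thus $\rho_{M_i}=\rho_{N_i}$ for all $i$, and $\Delta=\Delta_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-complete}]
Here $W_i=M_i=N_i=\R$, so $\Phi=\Phi_0=\sum_i|\gamma+\beta y_i|$ with $y_i=\log t_i$. By Theorem~\ref{thm-moments}, the moment is finite if and only if
\[
m\gamma<\sum_{i=1}^n|\gamma+\beta y_i|\qquad\text{on }H^* .
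\]
This holds at $\gamma=0$, because the $y_i$ are not all zero. By homogeneity, it remains to check $\gamma=\pm1$.

For $\gamma=1$, the function $\sum_i|1+\beta y_i|$ is piecewise linear on $[0,\infty)$ and tends to infinity. Its minimum is attained at $\beta=0$ or at a point $\beta=-1/y_j$ with $y_j<0$, so it equals $\kappa_+$. The condition is therefore $m<\kappa_+$. In the same way, $\gamma=-1$ gives $-m<\kappa_-$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-entry}]
The sets $W_i$, $M_i$, $N_i$ and $D_i$ are all bounded below, so their functions $\rho$ equal $1$ at $\eta=(1,0)$. At this point $\Lambda=\Delta=0$ and $\Gamma=2$, so $\Phi(1,0)=1$. Theorem~\ref{thm-moments}(b) with $w=(m,0)$ gives the first claim.

Now let all $l_i\ge0$ and $0\le m<1$. For $\gamma>0$ we have $\rho_{N_i}\ge\rho_{W_i}\ge\gamma$, so $\Phi\ge\gamma>m\gamma$. Since the posterior is proper, Theorem~\ref{thm-moments}(b) with $w=0$ and $r=0$ shows that $\Phi>0$ on $H^*$. Hence $\Phi>m\gamma$ also at the points of $H^*$ with $\gamma\le0$. Theorem~\ref{thm-moments}(c) completes the proof.
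\end{proof}

\end{document}
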